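# Highly Adaptive Ridge on Designs with Holes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Highly adaptive ridge (HAR) converges at rate $n^{-1/3}$, up to log factors, when the regression function lies in a class that depends on the covariate distribution. We show that no amount of smoothness can replace this assumption, and we determine how much is lost without it. If the covariates are uniform on the unit cube with a ball removed and the regression function is $x_1\cdots x_p$, the error of HAR under the best possible penalty has exact order $\{(\log n)^{p-1}/n\}^{1/(2p+2)}$. This is the worst case over functions of bounded sectional variation and designs with regular support. Every convex hole costs a power of $n$. For an elliptical hole in the plane with correlation $\cos\alpha$, the worst exponent over the mixed Sobolev class is $(\nu+2)/(6\nu+4)$, where $\nu$ is the irrationality exponent of $\alpha/\pi$. Mixed Sobolev kernel ridge keeps the exponent $1/3$ in all these examples.

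## 1. Introduction

A regression method that places its knots at the observations inherits the geometry of the covariate distribution. Highly adaptive ridge, introduced by Schuler, Wang, Hagemeister and van der Laan [14], is such a method. Their Theorem 1 gives the rate $n^{-1/3}(\log n)^{2(p-1)/3}$ without any lower bound on the covariate density. It does require the truth to have square-integrable sectional derivatives *with respect to the covariate distribution*. One would like to replace this by a condition on the truth alone, as is possible for closely related estimators.

We show that this cannot be done, even for polynomials. A spherical hole in the support of the covariates slows HAR to the exponent $1/(2p+2)$, however it is tuned. That is worse than the classical exponent $1/(p+2)$ for Lipschitz regression. The error is measured under the covariate distribution, so HAR is never asked to predict inside the hole. For elliptical holes, the exponent depends on how well an angle of the ellipse can be approximated by rational multiples of $\pi$.

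We first write HAR in operator form. Next we describe the designs, bound the error of approximation by HAR functions, and state the resulting rates. The proofs are in the appendices.

### 1.1. Notation and Preliminaries

We observe $n$ IID pairs $(X_i,Y_i)$ with $X_i\in[0,1]^p$ and $Y_i=f(X_i)+\xi_i$. The dimension $p$ is fixed. The noise is independent of the covariates and has mean zero, finite variance and a bounded density. Gaussian noise and uniform noise both qualify.

The covariate distribution is $\mathbb X$, its empirical version is $\mathbb X_n$, and $\mu$ is Lebesgue measure. Their $\mathscr L_2$ norms are $\|\cdot\|$, $\|\cdot\|_n$ and $\|\cdot\|_\mu$, and $\langle\cdot,\cdot\rangle$ is the inner product of $\mathscr L_2(\mathbb X)$.

A *section* is a set $s\subseteq\{1,\dots,p\}$. We write $\partial_s$ for the derivative taken once in each coordinate of $s$, and $\partial=\partial_{\{1,\dots,p\}}$. The mixed Sobolev class $\mathscr S$ has squared norm $\|f\|_{\mathscr S}^2=\sum_s\|\partial_sf\|_\mu^2$, and we use continuous representatives. The class $\mathscr M$ of bounded sectional variation consists of the distribution functions of finite signed measures on $[0,1]^p$, with the total variation as norm. It contains $\mathscr S$ [14, Proposition 4].

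Constants may depend on $p$, the design and the noise distribution. We write $Z_n\asymp_{\mathbb P}r_n$ when both $Z_n/r_n$ and $r_n/Z_n$ are $O_{\mathbb P}(1)$.

## 2. Method

For a family $b=(b_s)_s$ of functions in $\mathscr L_2(\mathbb X)$, put $\|b\|^2=\sum_s\|b_s\|^2$ and

$$(Tb)(x)=\sum_s\int 1(u_s\le x_s)\,b_s(u)\,d\mathbb X(u).$$

The range of $T$ is the HAR class $\mathscr K(\mathbb X)$ of [14]. Define $T_n$ and $\|b\|_n$ in the same way from $\mathbb X_n$. The HAR estimator for squared error loss is

$$\hat f_\lambda=T_n\hat b_\lambda,\qquad \hat b_\lambda=\arg\min_b\ \|Y-T_nb\|_n^2+\lambda\|b\|_n^2 .$$

In the notation of [14], the coefficients are $\beta_{i,s}=b_s(X_i)/n$ and the penalty is $n^2\lambda$. We include the limits $\lambda=0$ and $\lambda=\infty$. The constrained estimator at any radius then lies on this path, if ties are broken by smallest norm.

Our lower bounds concern the *oracle error* and its exponent,

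$$R_n(f)=\inf_{0\le\lambda\le\infty}\|\hat f_\lambda-f\|,\qquad e(f)=\sup\{a:R_n(f)=O_{\mathbb P}(n^{-a})\}.$$

The infimum is taken after seeing the data and the truth. A lower bound on $R_n(f)$ therefore applies to every rule for selecting the penalty or the radius, including cross-validation.

## 3. Theory

### 3.1. Designs with Holes

Call a design *regular* if its support $\Omega$ is a union of closed axis-parallel cubes with a common side length, and $\mathbb X$ has a density $w$ that is bounded above and away from zero on $\Omega$. Call it a *design with hole $E$* if it is regular and $\Omega=[0,1]^p\setminus E$, where $E$ is nonempty, open and convex, with closure in $(0,1)^p$.

The cube condition is automatic for such an $\Omega$. A point near a face of the unit cube lies in a slab that misses $E$. Any other point of $\Omega$ is a corner of a cube on the far side of a separating hyperplane.

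With bounded noise and $f\in\mathscr M$, these designs meet the loss and density conditions of [14, Theorem 1]. Only membership of the truth in $\mathscr K(\mathbb X)$ is in question.

### 3.2. Approximation by HAR Functions

We measure the distance from $f$ to the HAR class by

$$A(f,\lambda)=\inf_b\big\{\|f-Tb\|^2+\lambda\|b\|^2\big\}.$$

**Proposition 1.** *The following hold for all sufficiently small $\lambda>0$.*

*(a) For a regular design and every $f\in\mathscr M$, $A(f,\lambda)\lesssim\|f\|_{\mathscr M}^2\,\lambda^{1/(2p)}$.*

*(b) Suppose the hole is the Euclidean ball with center $z$ and radius $R$, and $f\in\mathscr S$ satisfies*

$$\int_E(R^2-|x-z|^2)^{p-1}\,\partial f(x)\,dx\ne0.\tag{1}$$

*Then $A(f,\lambda)\gtrsim\lambda^{1/(2p)}$.*

*(c) For any hole $E$, if $f\in\mathscr S$ and $\int_E\partial f\,d\mu\neq0$, then $A(f,\lambda)\gtrsim\lambda^{1-1/(2p)}$.*

*In (b) and (c), the constants and the range of $\lambda$ may depend on $f$.*

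See Appendix A.1 for the proof. The polynomial $x_1\cdots x_p$ has $\partial f=1$, so it satisfies the hypotheses of both (b) and (c).

To see why a ball is difficult, inscribe an axis-parallel box in it. The box contains no knot, so the alternating sum of any HAR fit over its corners is zero. The same sum for $x_1\cdots x_p$ is the volume of the box. The fit must therefore be wrong at some corner, and almost every point of the sphere is a corner of such a box.

Now let $p=2$ and $E=\{x:(x-z)^\top\Sigma^{-1}(x-z)<1\}$. Define the *angle* $\alpha\in(0,\pi)$ of this ellipse by

$$\cos\alpha=\Sigma_{12}/\sqrt{\Sigma_{11}\Sigma_{22}}.$$

After centering and scaling each coordinate, its boundary is the curve $(\cos t,\cos(t-\alpha))$. Inside the hole every HAR function is additive. Its boundary values at frequency $k$ must be built from $\cos kt$ and $\cos k(t-\alpha)$, which are nearly collinear when $\sin k\alpha$ is small.

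**Proposition 2.** *For an elliptical hole with angle $\alpha$, let $\omega(\delta)=\min_{k\ge1}(k\delta+|\sin k\alpha|)$. For all sufficiently small $\delta>0$,*

$$\frac{\delta^3}{\omega(\delta)^2\log(1/\delta)}\ \lesssim\ \sup_{\|f\|_{\mathscr S}\le1}A(f,\delta^4)\ \lesssim\ \frac{\delta^3\log^2(1/\delta)}{\omega(\delta)^2}.$$

See Appendix A.2 for the proof.

### 3.3. Convergence Rates

Our first theorem gives the worst-case rate, including its log factor.

**Theorem 1.** *Let $r_n=\{(\log n)^{p-1}/n\}^{1/(2p+2)}$.*

*(a) For every regular design, HAR with $\lambda=r_n^{4p}$ satisfies $\|\hat f_\lambda-f\|=O_{\mathbb P}(r_n)$, uniformly over balls of $\mathscr M$.*

*(b) If the hole is a ball and $f\in\mathscr S$ satisfies (1), then $R_n(f)\asymp_{\mathbb P}r_n$. In particular, this holds for $f(x)=x_1\cdots x_p$.*

Condition (1) excludes only a closed hyperplane of $\mathscr S$, so the slow rate is typical for these designs. Some polynomial loss occurs for a hole of any convex shape.

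**Theorem 2.** *For every design with a hole $E$ and every $f\in\mathscr S$ with $\int_E\partial f\,d\mu\ne0$,*

$$e(f)\le\frac{2p-1}{6p-2}<\frac13 .$$

For ellipses we can identify the exponent. Let $\nu$ be the supremum of the numbers $t$ such that $|\sin k\alpha|\le k^{1-t}$ for infinitely many integers $k\ge1$. This is the irrationality exponent of $\alpha/\pi$, with the convention that $\nu=\infty$ for rational numbers. Classically, $\nu\ge2$, equality holds for almost every $\alpha$, and each value in $[2,\infty]$ is taken on a dense set of angles.

**Theorem 3.** *Let $p=2$ and let the hole be an ellipse with angle $\alpha$.*

*(a) Put*

$$r_n(\alpha)=\max_{k\ge1}\ \min\big\{n^{-1/6}k^{-2/3},\ n^{-3/10}|\sin k\alpha|^{-2/5}\big\}.$$

*With a suitable deterministic penalty, $\|\hat f_\lambda-f\|=O_{\mathbb P}(r_n(\alpha)\log n)$ uniformly over the unit ball of $\mathscr S$. This ball contains functions $f_n$ such that $R_n(f_n)\ge r_n(\alpha)(\log n)^{-7}$ with probability tending to one.*

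*(b) Reading the right side as $1/6$ when $\nu=\infty$,*

$$\min_{f\in\mathscr S}e(f)=\frac{\nu+2}{6\nu+4}.$$

*The minimum is attained on a residual subset of $\mathscr S$.*

The three theorems are proved in Appendix B.3. The exponent in Theorem 3 is $1/6$ for the correlations $0$, $1/2$ and $1/\sqrt2$, and it is $1/4$ for almost every correlation. It takes every value in $[1/6,1/4]$ on every interval of correlations. At a given sample size, however, only frequencies $k\lesssim n^{1/8}$ matter in $r_n(\alpha)$.

**Depth Tuning.** Tuning the interaction depth, as recommended in [14], does not improve Theorem 1(b) or Theorem 2. The test functions of Appendix A.1 are orthogonal to every basis function of depth less than $p$, but not to $f$. At those depths the error is bounded away from zero.

#### Comparison to Mixed Sobolev Kernel Ridge

On every regular design, kernel ridge regression in $\mathscr S$ attains the rate $n^{-1/3}(\log n)^{(p-1)/3}$ familiar from [10] for every $f\in\mathscr S$ (see the remark after Lemma B.3). The loss is thus due to the estimator and not to the statistical problem. Schuler et al. [14] note that the two classes can differ, and their simulations show HAR doing worse when the truth varies where data are sparse. Theorem 1 shows that the difference can be as large as the curse of dimensionality.

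#### Comparison to Other Highly Adaptive Estimators

Least squares over a whole variation ball may put knots inside the hole, and it keeps the exponent $1/3$ for bounded outcomes [3]. The closest negative result for HAR that we know is due to García Meixide et al. [7], who show that a jump in one dimension causes inconsistency at a fixed radius. In Theorem 1(b) the truth can be a polynomial and the radius is arbitrary.

#### Relation to Earlier Techniques

The functional $A$ is standard in the study of misspecified kernel regression [6, 15]. Our comparison of random and population features follows the idea of Bach [2], with an extra step because the knots and the observations coincide. Boundary effects are known to determine the global rate of smoothing splines [12].

Matching boundary values by an additive function is the Dirichlet problem for the wave equation, studied by John [8]. For an ellipse, its Chebyshev solutions and small divisors are classical [1, 5], and we use those solutions in Appendix A.2. Diophantine approximation also governs rates in boxcar deconvolution [9]. There the small divisors come from the observation operator, whereas here $f$ is observed directly.

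## 4. Discussion

The dimension-free rate of HAR depends on a relation between the truth and the design, and smoothness of the truth does not guarantee that relation. When $p\ge2$, a spherical hole makes HAR polynomially slower than the $n^{-1/4}$ rate commonly required of nuisance estimators in causal inference. Holes arise, for example, when subjects are enrolled only if their measurements fall outside a reference region.

Two questions remain open. We do not know whether Theorem 1(a) extends to all bounded densities, with no condition on the support. For general convex holes in the plane, Theorems 1 and 2 place the worst exponent over $\mathscr S$ in $[1/6,3/10]$, and we do not know whether it can exceed $1/4$.

## Appendix A. The HAR Class on Designs with Holes

The adjoint of $T$ is $(T^*g)_s(u)=\int1(u_s\le x_s)g(x)\,d\mathbb X(x)$, which we regard as a function on the whole cube. Solving the quadratic problem that defines $A$ gives

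$$A(f,\lambda)=\big\langle f,(I+TT^*/\lambda)^{-1}f\big\rangle=\sup_{g\ne0}\frac{\langle f,g\rangle^2}{\|g\|^2+\lambda^{-1}\|T^*g\|^2}.\tag{2}$$

Suppose that $G\in\mathscr S$ has compact support in $(0,1)^p$ and that $\partial G=0$ on the hole. Take $g=(-1)^p\partial G/w$ on $\Omega$. Then $(T^*g)_s(u)=G(u_s,0_{-s})$, which is $G(u)$ for the full section and zero for the others. Integration by parts in (2) gives, for $f\in\mathscr S$,

$$A(f,\lambda)\gtrsim\frac{\big(\int G\,\partial f\,d\mu\big)^2}{\|\partial G\|_\mu^2+\lambda^{-1}\int_\Omega G^2\,d\mu}.\tag{3}$$

Neighborhoods below are taken in the sup norm. To *mollify at scale $\delta$* means to convolve with a fixed smooth probability density, rescaled to have support in $(-\delta,\delta)^p$.

### A.1. Proof of Proposition 1

Write $\lambda=\delta^{2p}$.

*Part (a).* Since $|\langle f,g\rangle|\le\|f\|_{\mathscr M}\sup_u|\langle1(u\le\cdot),g\rangle|$, formula (2) reduces the claim to $f=1(u\le\cdot)$, uniformly in $u$.

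For a set $D$, let $D_\delta=\{x:x+[-\delta,\delta]^p\subseteq D\}$. Let $r$ be the side of the cubes that form $\Omega$. Then $\Omega_\delta$ contains the union of the concentric cubes of side $r-2\delta$. On a line, lengthening every interval in a union of intervals from $r-2\delta$ to $r$ multiplies its measure by at most $r/(r-2\delta)$. Applying this to each coordinate in turn gives $\mu(\Omega\setminus\Omega_\delta)\lesssim\delta$. Hence $D=\Omega\cap\{x\ge u\}$ satisfies $\mu(D\setminus D_{3\delta})\lesssim\delta$.

Let $F$ be the indicator of $D_\delta$ mollified at scale $\delta$. It is supported in $D$ and equals one on $D_{2\delta}$, so $\|f-F\|^2\lesssim\delta$. Its derivative $\partial F$ is $O(\delta^{-p})$ and vanishes outside $D\setminus D_{3\delta}$. Thus $F=Tb$, where $b$ is $\partial F/w$ in the full section and zero in the others, and $\lambda\|b\|^2\lesssim\delta$.

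*Part (b).* Let $q(x)=|x-z|^2-R^2$. Fix a smooth function $\chi$ that equals one on $(-\infty,0]$ and zero on $[1,\infty)$. Put

$$G=\phi(q),\qquad\phi(t)=(-t)^{p-1}\chi(t/\delta).$$

Because $q$ is additive, $\partial G=\phi^{(p)}(q)\prod_j2(x_j-z_j)$. This vanishes on $E$, where $\phi$ is a polynomial of degree $p-1$.

On $\Omega$, the function $G$ is supported in the shell $0\le q\le\delta$, which has volume $O(\delta)$. There $|\partial G|\lesssim\delta^{-1}$ and $|G|\lesssim\delta^{p-1}$. So the denominator of (3) is $O(\delta^{-1})$, while the numerator tends to the square of the integral in (1).

*Part (c).* Let $G$ be the indicator of the $\delta$-neighborhood of $E$, mollified at scale $\delta$. Then $G=1$ on $E$ and $|\partial G|\lesssim\delta^{-p}$. By convexity, the support of $G$ meets $\Omega$ in volume $O(\delta)$. The denominator of (3) is $O(\delta^{1-2p})$, and the numerator tends to $(\int_E\partial f\,d\mu)^2$. ∎

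### A.2. Proof of Proposition 2

An affine change of each coordinate affects only constants. We may therefore take

$$E=\{Q>0\},\qquad Q(x)=\sin^2\alpha-x_1^2-x_2^2+2x_1x_2\cos\alpha,$$

inside a rectangle whose interior contains $[-1,1]^2$. The boundary of $E$ is $\gamma(t)=(\cos t,\cos(t-\alpha))$. For all real $t_1,t_2$,

$$Q(\cos t_1,\cos t_2)=\{\cos(t_1-t_2)-\cos\alpha\}\{\cos\alpha-\cos(t_1+t_2)\}.\tag{4}$$

Write $\omega=\omega(\delta)$ and $\ell=\log(1/\delta)$. Dirichlet's approximation theorem supplies $k\le\delta^{-1/2}$ with $|\sin k\alpha|\le\pi\delta^{1/2}$, so

$$\delta\le\omega\lesssim\delta^{1/2}.\tag{5}$$

**Lower bound.** By (4), applying $\arccos$ to both coordinates maps $E$ onto the tilted rectangle

$$\mathcal R=\{|t_1-t_2|<\alpha<t_1+t_2<2\pi-\alpha\}.$$

Let $\mathcal B$ be the $3\delta$-neighborhood of its boundary. Let $k$ attain the minimum in $\omega$, and write $k\alpha=j\pi+\epsilon$ with $j$ an integer and $|\epsilon|\le\pi/2$. Then $|\epsilon|\lesssim\omega$ and $k\le\omega/\delta$. Put

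$$P(t)=\cos kt_1-(-1)^j\cos kt_2.$$

On the boundary of $\mathcal R$ we have $t_2\equiv\pm t_1\pm\alpha$ modulo $2\pi$, so $|P|\le|\epsilon|$ there. Hence $|P|\lesssim\omega$ on $\mathcal B$.

Let $\Theta$ be the indicator of the $2\delta$-neighborhood of $\mathcal R$, mollified at scale $\delta$. Since $P$ is additive, $\partial(P\Theta)$ vanishes off $\mathcal B$, and it is $O(\omega/\delta^2)$ on $\mathcal B$.

Let $\vartheta:\mathbb R\to\mathbb R$ be the continuous function that equals $\arccos$ on $[-\cos\delta,\cos\delta]$ and has slope $-1$ elsewhere. Define

$$G(x)=(P\Theta)\big(\vartheta(x_1),\vartheta(x_2)\big).$$

This function is in $\mathscr S$ and is supported within $4\delta$ of $[-1,1]^2$. On $[-1,1]$ we have $|\vartheta-\arccos|\le\delta$, so the factor $\Theta$ equals one on $E$, and $\partial G=0$ there.

If $(\vartheta(x_1),\vartheta(x_2))\in\mathcal R\setminus\mathcal B$, then $\vartheta=\arccos$ in both coordinates and $x\in E$. So points of $\Omega$ where $G\neq0$ are mapped into $\mathcal B$. Because $|\vartheta'|\ge1$,

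$$\int_\Omega G^2\,d\mu\le\int_{\mathcal B}P^2\,dt\lesssim\omega^2\delta .$$

Let $J=1/\sin$ on $[\delta,\pi-\delta]$ and $J=1$ elsewhere. The closure of $\mathcal R$ avoids the corners of $[0,\pi]^2$, so $J(t_1)J(t_2)\lesssim J(t_1)+J(t_2)$ on $\mathcal B$. Every axis-parallel line meets $\mathcal B$ in length $O(\delta)$. Changing variables gives

$$\|\partial G\|_\mu^2\lesssim\omega^2\delta^{-4}\int_{\mathcal B}J(t_1)J(t_2)\,dt\lesssim\omega^2\delta^{-3}\ell .$$

Finally, $\|G\|_\mu\gtrsim1$. Indeed, $\mathcal R$ contains a fixed square around $(\pi/2,\pi/2)$, and the variance of $\cos kt_1$ on a fixed interval is bounded below uniformly in $k\ge1$. For a small constant $c$, the function $f(x)=c\|G\|_\mu^{-1}\int_{u\le x}G\,d\mu$ has $\|f\|_{\mathscr S}\le1$. For this $f$, (3) gives $A(f,\delta^4)\gtrsim\delta^3/(\omega^2\ell)$.

**Upper bound.** Let $\|g\|^2+\delta^{-4}\|T^*g\|^2\le1$, and put $G_s=(T^*g)_s$ and $G=G_{\{1,2\}}$. By [14, Proposition 3], each $f\in\mathscr S$ is a sum over sections of indefinite integrals of functions whose Lebesgue $\mathscr L_2$ norms are $O(\|f\|_{\mathscr S})$. Fubini's theorem then gives

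$$\langle f,g\rangle^2\lesssim\|f\|_{\mathscr S}^2\sum_s\|G_s\|_\mu^2.$$

The marginal densities are bounded below, so $\|G_s\|_\mu^2\lesssim\delta^4$ for $|s|\le1$. Also $\int_\Omega G^2\,d\mu\lesssim\delta^4$. By (2) and (5), it remains to prove

$$\int_EG^2\,d\mu\lesssim\delta^3\ell^2/\omega^2.\tag{6}$$

1. *The function $G$ is additive on the hole.* We have $\partial G=gw$, which vanishes on $E$ and has Lebesgue norm $O(1)$. By Cauchy–Schwarz, $G$ is Hölder continuous with exponent $1/2$ and constant $O(1)$.

   The derivative $\partial_{\{1\}}G(x)=-\int_{v\ge x_2}(gw)(x_1,v)\,dv$ is constant on vertical chords of $E$. As a function of $x_1$, this constant has norm $O(1)$ in $\mathscr L_2(-1,1)$. The same holds in the other coordinate. Thus $G(x)=\phi(x_1)+\psi(x_2)$ on $\bar E$, where $\phi$ and $\psi$ also have Hölder-$1/2$ constants $O(1)$. Expand

   $$\Phi(t)=\phi(\gamma_1(t))=\sum_{k\ge0}a_k\cos kt,\qquad\Psi(t)=\psi(\gamma_2(t))=\sum_{k\ge0}c_k\cos k(t-\alpha).$$

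2. *The function $G$ is small near the boundary.* With $\varepsilon=\delta^{3/2}\ell^{1/2}$, we claim that for $|h|\le\delta$,

   $$\int_0^{2\pi}\big|G(\gamma_1(t),\gamma_2(t+h))\big|\,dt\lesssim\varepsilon.\tag{7}$$

   Each boundary point is a corner of a square of side $\delta$ in $\Omega$, on which the mean of $G^2$ is $O(\delta^2)$. Hölder continuity gives $|G|\lesssim\delta^{1/2}$ within distance $\delta$ of the boundary. So the set $U$ of parameters within $2\delta$ of a zero of $\gamma_1'\gamma_2'$ contributes $O(\delta^{3/2})$.

   For $t\notin U$, the outward normals at $\gamma(t)$ and $\gamma(t+h)$ lie in the same quadrant. By symmetry, suppose it is the positive one. Put $y=(\gamma_1(t),\gamma_2(t+h))$. For $v\in[\delta,2\delta]^2$, each of the points $y+(v_1,0)$, $y+(0,v_2)$ and $y+v$ dominates $\gamma(t)$ or $\gamma(t+h)$, and so lies in $\Omega$.

   Express $G(y)$ through its values at these three points and the integral of $\partial G$ over $[y,y+v]$. Averaging over $v$ gives

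   $$|G(y)|\le\frac{m_1(y_1)+m_2(y_2)}{\delta^{1/2}}+\int_{|x-\gamma(t)|_\infty\le3\delta}\big(\delta^{-2}|G|1_\Omega+|\partial G|\big)\,dx,$$

   where $m_1(x_1)^2=\int G^21_\Omega\,dx_2$ and $m_2(x_2)^2=\int G^21_\Omega\,dx_1$. By Cauchy–Schwarz,

   $$\int_{U^c}m_1(\gamma_1)\,dt\le\Big(\int m_1(\gamma_1)^2|\gamma_1'|\,dt\Big)^{1/2}\Big(\int_{U^c}\frac{dt}{|\gamma_1'|}\Big)^{1/2}\lesssim\delta^2\ell^{1/2},$$

   and likewise for $m_2$. In the last term, the integrand has Lebesgue norm $O(1)$. Only points $x$ in a band of area $O(\delta)$ occur, each for a set of $t$ of measure $O(\delta)$. That term therefore integrates to $O(\delta^{3/2})$, which proves (7).

3. *The Fourier coefficients are small.* Taking $h=0$ in (7) gives $\|\Phi+\Psi\|_1\lesssim\varepsilon$, with norms on $[0,2\pi]$. Hence $|a_k+c_ke^{-ik\alpha}|\lesssim\varepsilon$. The coefficients are real, so

   $$|a_0+c_0|\lesssim\varepsilon,\qquad(|a_k|+|c_k|)\,|\sin k\alpha|\lesssim\varepsilon .$$

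   Evaluate (4) at $(\gamma_1(t),\gamma_2(t+h))$ and at $(\gamma_1(t+h),\gamma_2(t))$. The second factors agree, and the first factors $\cos(\alpha\mp h)-\cos\alpha$ have opposite signs. So one of the two points lies in $\bar E$, where $G$ equals $\Phi(t)+\Psi(t+h)$ or $\Phi(t+h)+\Psi(t)$, respectively. Subtracting values of $\Phi+\Psi$ and using (7) gives

   $$\|\Phi(\cdot+h)-\Phi\|_1+\|\Psi(\cdot+h)-\Psi\|_1\lesssim\varepsilon\qquad(|h|\le\delta).\tag{8}$$

   With $h=\delta$, this gives $(|a_k|+|c_k|)\,k\delta\lesssim\varepsilon$ for $k\le1/\delta$. Altogether,

   $$|a_k|+|c_k|\lesssim\frac{\varepsilon}{k\delta+|\sin k\alpha|}\qquad(1\le k\le1/\delta).$$

4. *The coefficient bounds imply (6).* Every nonzero vector of the lattice $\{(k\delta,k\alpha-j\pi):k,j\in\mathbb Z\}$ has length $\gtrsim\omega$. By packing discs, for $\rho\ge\omega$ at most $O(\rho^2/\omega^2)$ integers $k\ge1$ satisfy $k\delta+|\sin k\alpha|\le\rho$. Summing over dyadic values of $\rho$ gives

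   $$\sum_{1\le k\le1/\delta}(a_k^2+c_k^2)\lesssim\varepsilon^2\ell/\omega^2.$$

   The differences in (8) are uniformly $O(\delta^{1/2})$, so their squared $\mathscr L_2$ norms are $O(\delta^{1/2}\varepsilon)$. Averaging Parseval's identity over $h\in[0,\delta]$ and using (5) gives

   $$\sum_{k>1/\delta}(a_k^2+c_k^2)\lesssim\delta^{1/2}\varepsilon\lesssim\varepsilon^2/\omega^2.$$

   Since $|\gamma_1'|,|\gamma_2'|\le1$, we have $\int_EG^2\,d\mu\lesssim(a_0+c_0)^2+\sum_{k\ge1}(a_k^2+c_k^2)$. This proves (6). ∎

## Appendix B. Proofs of the Rate Results

Throughout, the design is regular and $n$ is large. Put

$$d_k=k^{-1}\log^{p-1}(k+1),\qquad N(\lambda)=\lambda^{-1/2}\log^{p-1}(1/\lambda).$$

For $R\ge2$, the number of positive integer vectors with $k_1\cdots k_p\le R$ is of order $R\log^{p-1}R$. So the decreasing rearrangement of $(k_1\cdots k_p)^{-1}$ has order $d_k$, and $\sum_k\min(1,d_k^2/\lambda)\asymp N(\lambda)$ for small $\lambda$.

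We use two published inequalities, in which $c$ and $C$ are universal constants.

- **Covariance bound** [11, Lemma 1]. Let $Z_i$ be IID vectors with $|Z_i|^2\le B$ and $\|\mathbb E\,Z_1\otimes Z_1\|_{\rm op}\le1$. Then $n^{-1}\sum_iZ_i\otimes Z_i$ is within $1/2$ of its mean in operator norm, except with probability $4n^2e^{-cn/B}$. The bound is dimension-free, so it extends to separable Hilbert spaces by projection.
- **Small ball bound** [13, Theorem 1.1]. If a random vector has independent coordinates with densities at most $K$, then its orthogonal projection onto any $m$-dimensional subspace has density at most $(CK)^m$.

### B.1. Empirical and Population Norms

**Lemma B.1.** *Let $\eta=n^{-1}(\log n)^{2p+2}$. There are events $\mathcal G_n$, determined by the covariates and with probability tending to one, on which the following holds. For all $F\in\mathscr S$ and all $b$, the function $h=F+T_nb$ satisfies*

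$$\|h\|\le2\|h\|_n+\eta\,(\|F\|_{\mathscr S}+\|b\|_n),$$

*and the same inequality holds with $\|h\|$ and $\|h\|_n$ exchanged.*

*Proof.* First let $b=0$. Put $\tau=n^{-2}(\log n)^{2p+2}$ and give $\mathscr S$ the squared Hilbert norm $\|F\|^2+\tau\|F\|_{\mathscr S}^2$. For $x\in\Omega$, expand $F$ in the tensor cosine basis of one of the cubes of $\Omega$ that contains $x$. This basis is uniformly bounded, and it is orthogonal for both the Lebesgue and the mixed Sobolev inner products of that cube. Cauchy–Schwarz gives

$$F(x)^2\lesssim N(\tau)\big(\|F\|^2+\tau\|F\|_{\mathscr S}^2\big),\qquad N(\tau)\asymp n/\log^2n .$$

Apply the covariance bound to the representers of evaluation at the points $X_i$. With probability tending to one,

$$\big|\|F\|_n^2-\|F\|^2\big|\le\tfrac12\big(\|F\|^2+\tau\|F\|_{\mathscr S}^2\big)\quad\text{for all }F\in\mathscr S.\tag{9}$$

Next we approximate $T_nb$ by a member of $\mathscr S$, using sparse grid interpolation [4]. Let $L=\lfloor\log_2(n/\log^2n)\rfloor$. By Chernoff's inequality and a union bound, with probability tending to one all dyadic boxes of volume $2^{-L}$ have empirical mass $O(2^{-L})$. Every dyadic box of volume $V$ then has empirical mass $O(\max\{V,2^{-L}\})$. Let $\mathcal G_n$ be the event that this and (9) hold.

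In one dimension, let $I_k(u,\cdot)$ be the piecewise linear interpolant of $1(u\le\cdot)$ on the grid of spacing $2^{-k}$. Put

$$\Delta_0=I_0,\qquad\Delta_k=I_k-I_{k-1}\ \ (1\le k\le L),\qquad\Delta_{L+1}=1(u\le x)-I_L.$$

Then $|\Delta_k|\le1$, and for $k\le L$ its derivative in $x$ is bounded by $2^k$. For $k\ge1$, $\Delta_k$ vanishes unless $u$ and $x$ share a dyadic interval of length $2^{1-k}$.

Expanding $1(u_s\le x_s)$ writes $T_nb$ as a sum of $O(L^p)$ terms with kernels $\prod_{j\in s}\Delta_{k_j}(u_j,x_j)$. Each kernel is block diagonal for a partition into dyadic boxes of volume at most $2^{p-|k|}$, where $|k|=\sum_jk_j$. A block diagonal kernel bounded by $a$, whose cells have mass at most $q$ under two measures, has operator norm at most $aq$ between their $\mathscr L_2$ spaces.

Let $\tilde F$ be the sum of the terms with $|k|\le L$. Apply the operator bound to the mixed derivatives of these terms, and to the remaining terms themselves. This gives

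$$\|\tilde F\|_{\mathscr S}\lesssim L^p\|b\|_n,\qquad\|T_nb-\tilde F\|+\|T_nb-\tilde F\|_n\lesssim L^p2^{-L}\|b\|_n .$$

Now apply (9) to $F+\tilde F$ and use $L^p(\sqrt\tau+2^{-L})=o(\eta)$. ∎

Fix a small $\kappa>0$ and call $\lambda$ *moderate* if $n^{\kappa-2}\le\lambda\le n^{-\kappa}$. Let

$$A_n(f,\lambda)=\inf_b\big\{\|f-T_nb\|^2+\lambda\|b\|_n^2\big\}.$$

Let $\mathbf T$ be $T_n$ regarded as a map into $\mathscr L_2(\mathbb X_n)$, with singular values $\sigma_1\ge\dots\ge\sigma_n$.

**Lemma B.2.** *On $\mathcal G_n$, for every moderate $\lambda$:*

*(a) $A_n(f,\lambda)\asymp A(f,\lambda)$, uniformly in $f\in\mathscr L_2(\mathbb X)$;*

*(b) $\sum_k\sigma_k^2/(\sigma_k^2+\lambda)\lesssim N(\lambda)$, and $\sigma_m^2\ge\lambda$ for an integer $m\asymp N(\lambda)$.*

*Proof.* Since $w$ is bounded, $\|(T^*g)_s\|_{\mathscr S}\lesssim\|g\|$. The adjoint of $T_n$, as a map into $\mathscr L_2(\mathbb X)$, evaluates $T^*g$ at the sample. Lemma B.1 gives

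$$\|T_n^*g\|_n\le2\|T^*g\|+C\eta\|g\|,\qquad\|T^*g\|\le2\|T_n^*g\|_n+C\eta\|g\|.\tag{10}$$

As $\eta^2\le\lambda$, part (a) follows from (2) and its analogue for $T_n$.

The Volterra integration operator on $[0,1]$ has singular values $1/\{\pi(k-1/2)\}$, so its $p$-fold tensor power has singular values of order $d_k$. Each section of $T$ is a tensor power of order at most $p$ composed with bounded maps. Conversely, the full section restricted to one cube of $\Omega$ is the $p$-fold power composed with boundedly invertible maps. So the singular values of $T$ have order $d_k$.

The min-max principle, applied first with (10) and then with Lemma B.1, gives

$$c\,d_k-C\eta\le\sigma_k\le C(d_k+\eta)\qquad(k\le n).$$

Part (b) follows because $\eta=o(\sqrt\lambda)$ and $n\eta^2/\lambda\le\lambda^{-1/2}$. ∎

### B.2. Bounds Along the Regularization Path

**Lemma B.3.** *Let $\lambda$ be moderate and $v=N(\lambda)/n$. There are constants $c_1,C_1>0$, independent of $f$ and $\lambda$, such that*

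$$\mathbb E\Big[1_{\mathcal G_n}\big(\|\hat f_\lambda-f\|^2+\lambda\|\hat b_\lambda\|_n^2\big)\Big]\le C_1\{A(f,\lambda)+v\}.\tag{11}$$

*If $\theta,\epsilon\in(0,1)$ and $\theta\lambda$ is also moderate, then with probability at least $1-\epsilon-o(1)$,*

$$R_n(f)^2\ge\min\Big\{c_1v,\ \ c_1A(f,\theta\lambda)-\frac{C_1\theta}{\epsilon}\big(A(f,\lambda)+v\big)\Big\}.\tag{12}$$

*The term $o(1)$ is uniform in $\lambda,\theta,\epsilon$ and over bounded sets of $f$ in $\mathscr L_2(\mathbb X)$.*

*Proof.* We work on $\mathcal G_n$ and write $A=A(f,\lambda)$.

1. *The upper bound.* Let $F=Tb$ attain $A$. Then $\|f-F\|^2\le A$, $\lambda\|F\|_{\mathscr S}^2\lesssim A$ and $A(F,\lambda)\le A$. Lemma B.2(a) supplies $b^*$ with $\|F-T_nb^*\|^2+\lambda\|b^*\|_n^2\lesssim A$. By Lemma B.1, also $\|F-T_nb^*\|_n^2\lesssim A$.

   Split $\hat b_\lambda=b^f+b^\xi$ into the ridge solutions for the signal and for the noise. Comparison with $b^*$ gives

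   $$\|f-T_nb^f\|_n^2+\lambda\|b^f\|_n^2\lesssim A+\|f-F\|_n^2,$$

   and the last term has expectation at most $A$. By Lemma B.2(b),

   $$\mathbb E\big[\|T_nb^\xi\|_n^2+\lambda\|b^\xi\|_n^2\,\big|\,X_1,\dots,X_n\big]=\frac{\operatorname{Var}\xi_1}{n}\sum_k\frac{\sigma_k^2}{\sigma_k^2+\lambda}\lesssim v.$$

   These bounds control $\|F-\hat f_\lambda\|_n^2+\lambda\|\hat b_\lambda\|_n^2$. Applying Lemma B.1 to $F-\hat f_\lambda$ proves (11).

2. *Larger penalties leave too much bias.* For every $t\ge\lambda$ we have $\|\hat b_t\|_n\le\|\hat b_\lambda\|_n$. So the definition of $A_n$ gives

   $$\|\hat f_t-f\|^2\ge A_n(f,\theta\lambda)-\theta\lambda\|\hat b_\lambda\|_n^2.$$

   Lemma B.2(a), (11) and Markov's inequality bound this below by the second term in (12), outside an event of probability at most $\epsilon$.

3. *Smaller penalties let in too much noise.* Condition on the covariates and fix $t\in[0,\lambda]$. Let $S_t$ be the linear map from the outcome vector to $\hat f_t\in\mathscr L_2(\mathbb X)$. Let $m$ be as in Lemma B.2(b), and let $y$ lie in the span of the first $m$ left singular vectors of $\mathbf T$.

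   Then $\|S_ty\|_n\ge\|y\|_n/2$, and the fitted coefficients have norm at most $\lambda^{-1/2}\|y\|_n$. Lemma B.1 gives $\|S_ty\|\ge\|y\|_n/5$. Hence $S_t$ has $m$ singular values of size at least $1/5$.

   The event $\|\hat f_t-f\|\le2c\sqrt{m/n}$ therefore confines the projection of $\xi$ on the first $m$ right singular vectors of $S_t$ to a fixed Euclidean ball of radius $10c\sqrt m$. This ball has volume at most $(Cc)^m$. For a small constant $c$, the small ball bound gives the event probability at most $e^{-m}$. Since $m\gtrsim n^{\kappa/2}$, a union bound covers a grid of spacing $n^{-5}$ in $[0,\lambda]$.

   It remains to fill in the grid. Almost surely, after sorting, the block of $\mathbf T$ for $s=\{1\}$ is $1/n$ times the cumulative sum matrix, whose inverse has norm at most $2$. So $\sigma_n\ge1/(2n)$. Differentiating $\hat b_t=\mathbf T^*(\mathbf T\mathbf T^*+t)^{-1}Y$ gives

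   $$\|\hat f_t-\hat f_{t'}\|\lesssim n^3|t-t'|\,\|Y\|_n.$$

   Since $\|Y\|_n=O_{\mathbb P}(1)$, we obtain $\inf_{t\le\lambda}\|\hat f_t-f\|^2\ge c^2m/n\gtrsim v$ with probability tending to one. ∎

*Remark.* Step 1 also applies to kernel ridge regression in $\mathscr S$, with $f\in\mathscr S$ itself as the comparator. By Lemma B.1, the sampling map from $\mathscr S$ to $\mathscr L_2(\mathbb X_n)$ has singular values $O(d_k+\eta)$. The squared error is therefore $O_{\mathbb P}(\lambda+N(\lambda)/n)$, and optimizing $\lambda$ gives the rate quoted in Section 3.3.

**Lemma B.4.** *Let $0<a<1$ and $f\in\mathscr L_2(\mathbb X)$. If $\limsup_{\lambda\to0}\lambda^{-a}A(f,\lambda)>0$, then $e(f)\le a/(2a+1)$.*

*Proof.* Fix $\theta\in(0,1)$ with $c_1\theta^a/2>4C_1\theta$, and put $u_j=\theta^{-ja}A(f,\theta^j)$. Because $A$ is nondecreasing in $\lambda$, there is $c_0>0$ with $u_j\ge c_0$ infinitely often.

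Infinitely many $j$ satisfy $u_{j+1}\ge\max(c_0,u_j/2)$. Otherwise, beyond some $j_0$, the inequality $u_{j+1}\ge c_0$ would imply $u_j>2u_{j+1}$, and backward induction would force $u_{j_0}=\infty$.

For these $j$, put $\lambda=\theta^j$ and $n=\lceil N(\lambda)/\{c_0(\theta\lambda)^a\}\rceil$. Both $\lambda$ and $\theta\lambda$ are eventually moderate if $\kappa$ is small. Moreover,

$$n^{-2a/(2a+1)}\lesssim v\le A(f,\lambda),\qquad A(f,\theta\lambda)\ge\theta^aA(f,\lambda)/2.$$

With $\epsilon=1/2$, (12) gives $R_n(f)^2\gtrsim v$ with probability at least $1/2-o(1)$ along these sample sizes. ∎

### B.3. Proofs of Theorems 1, 2 and 3

*Proof of Theorem 1.* The penalty $\lambda=r_n^{4p}$ is moderate, and $\lambda^{1/(2p)}=r_n^2\asymp N(\lambda)/n$. Proposition 1(a) and (11) give part (a), and also the upper bound in (b).

For the lower bound, fix $\epsilon$. By Proposition 1(a) and (b), the second term in (12) is at least $(c\theta^{1/(2p)}-C\theta/\epsilon)\,r_n^2$. The coefficient is positive for a small fixed $\theta$. Since $\epsilon$ was arbitrary, $r_n/R_n(f)=O_{\mathbb P}(1)$. ∎

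*Proof of Theorem 2.* Combine Proposition 1(c) with Lemma B.4 at $a=1-1/(2p)$. ∎

*Proof of Theorem 3.* Put $W(\delta)=\delta^3/\omega(\delta)^2$. The function $\omega$ is continuous and nondecreasing, and $\omega(\delta)/\delta$ is nonincreasing. So $W$ is increasing, and $W(\rho\delta)\ge\rho^3W(\delta)$ for $\rho\le1$.

Let $\delta_n$ solve $n\delta^2W(\delta)=1$. By (5), $n^{-1/3}\le\delta_n\lesssim n^{-1/4}$. It is the least $\delta$ for which some $k$ has $k\delta+|\sin k\alpha|\le\sqrt n\,\delta^{5/2}$. Hence

$$\delta_n\asymp\min_{k\ge1}\max\big\{(k^2/n)^{1/3},\ (\sin^2(k\alpha)/n)^{1/5}\big\},\qquad W(\delta_n)=\frac1{n\delta_n^2}\asymp r_n(\alpha)^2.$$

Take $\lambda=\delta_n^4$, which is moderate. Then $v\asymp W(\delta_n)\log n$, and Proposition 2 gives $A(f,\lambda)\lesssim W(\delta_n)\log^2n$ on the unit ball of $\mathscr S$. So (11) proves the upper bound in (a).

For the lower bound, take $\theta=(\log n)^{-16}$ and $\epsilon=(\log n)^{-1/2}$. Proposition 2 at $\delta=\delta_n(\log n)^{-4}$ supplies $f_n$ in the unit ball with

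$$A(f_n,\theta\lambda)\gtrsim W(\delta_n)(\log n)^{-13}.$$

The term subtracted in (12) is $O(W(\delta_n)(\log n)^{-27/2})$, which is of smaller order. This proves (a).

For (b), first suppose that $\nu<t<\infty$. Then $|\sin k\alpha|\gtrsim k^{1-t}$ for all $k$. Splitting the maximum that defines $r_n(\alpha)$ at $k=n^{1/(3t+2)}$ gives $r_n(\alpha)\lesssim n^{-(t+2)/(6t+4)}$. If $\nu=\infty$, we use $r_n(\alpha)\le n^{-1/6}$ instead. The upper bound in (a) holds on every ball of $\mathscr S$, so $e(f)\ge(\nu+2)/(6\nu+4)$ for every $f\in\mathscr S$.

Conversely, let $1<t<t'<\nu$. Infinitely many $k$ have $|\sin k\alpha|\le k^{1-t'}$. At $\delta=k^{-t'}$ this gives $\omega(\delta)\le2\delta^{1-1/t'}$, and so $W(\delta)\gtrsim\delta^{1+2/t'}$.

Put $a=(t+2)/(4t)$. By Proposition 2, the continuous seminorms $f\mapsto\{\lambda^{-a}A(f,\lambda)\}^{1/2}$ are not uniformly bounded on the unit ball of $\mathscr S$ as $\lambda\to0$. By the Banach–Steinhaus theorem, they are unbounded at every $f$ in a residual set. For such $f$, Lemma B.4 gives

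$$e(f)\le\frac a{2a+1}=\frac{t+2}{6t+4}.$$

Intersecting these residual sets along a sequence $t\uparrow\nu$ completes the proof. ∎
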